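\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remk}{Remark}

\begin{document}
\title{A Short Proof of the Latency Bound for\\ Wireless Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ learning nodes placed at random in a disc of radius $R$, each of which must exchange gradients over a shared wireless channel with all nodes within distance $Rn^{-\beta}$, where $0<\beta<\frac12$. Naderializadeh gave an explicit upper bound on the time that this exchange takes. We give a short, self-contained proof of that bound, with its constants and for its full range of parameters. A comparison of areas shows that one rate, of order $\log n$, is achievable in every conflict-free set of links, whatever its size. It then suffices to count the rounds of a greedy schedule. The proof serves each link in both directions, and it yields the scaling $\mathcal{O}\big(\frac{n^{2-3\beta}}{\beta\log n}\big)$ for every path-loss exponent $\alpha\geq2$.
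\end{abstract}

\section{Introduction}
In decentralized learning, devices keep their data and train a common model by repeatedly exchanging gradients with their neighbors. Over a wireless medium, nearby exchanges interfere and have to take turns. The duration of a training iteration therefore depends on how many turns are needed and on the rate available in each.

In~\cite[Theorem~2]{nad}, Naderializadeh bounds this duration for a random geometric network by coloring a conflict graph and time-sharing among the color classes. That proof, the only one known to us, treats every interferer as if it were at the smallest permitted distance. The resulting rate depends on the size of the color class, so the sizes have to be averaged. This requires Jensen's inequality, an asymptotic count of the edges, and two appendices on concavity and monotonicity. The number of colors is bounded through the clique-number asymptotics of McDiarmid and M\"uller~\cite{mm}.

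It is well known, however, that transmitters which are far from one another cannot all be close to one receiver. Arguments of this kind go back at least to Gupta and Kumar~\cite{gk}. In~\cite[Lemma~1]{dm} and~\cite[Lemma~3.1]{hall}, interference is bounded by packing disjoint discs around the transmitters. In~\cite{hall}, this is also combined with greedy coloring, and the logarithmic growth of interference at path-loss exponent two is noted. In~\cite[Proposition~16]{vhg}, a lattice version is used to schedule consensus iterations on a random geometric graph. In~\cite[Lemma~2]{itlinq}, conflicts between links are reduced to distances between their transmitters by the triangle inequality.

In this paper, we use these standard ideas to shorten the proof of the theorem in~\cite{nad}. Our contribution is the observation that packing gives a rate which does not depend on the size of the color class, and which is large enough to imply the theorem directly. The averaging step, the edge count and both appendices then disappear. From~\cite{nad} we keep time-sharing and the greedy bound on the number of colors by a product of two neighborhood sizes. We estimate those sizes by the usual Chernoff calculation, so that no theorem on random geometric graphs is needed.

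\section{System Model}
We work in the model of~\cite{nad}. Nodes $1,\dots,n$ are placed independently and uniformly in a disc of radius $R$, and $D_{ij}$ is the distance between nodes $i$ and $j$. The \emph{communication graph} joins two distinct nodes when their distance is at most $r$. Each of its edges $\{i,j\}$ gives two \emph{links}, $(i,j)$ and $(j,i)$, with the transmitter written first.

The \emph{conflict graph} joins two distinct links when an endpoint of one is within distance $d$ of an endpoint of the other. In particular, links that share a node are in conflict. Only an \emph{independent set}, that is, a set of links with no conflicts, may be active at one time.

\subsection{Wireless Communication Model}
All active transmitters use the same power and frequency band. Relative to the noise, the power received at distance $D$ is $\gamma D^{-\alpha}$, where $\gamma>0$ and $\alpha\geq2$. Receivers treat interference as noise, so a link $(i,j)$ of the active set $\mathcal S$ has rate\footnote{This is the rate used in the proofs of~\cite{nad}; equation~(1) there displays only the ratio inside the logarithm. We write $\log$ for the natural logarithm.}
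\begin{equation}\label{eq:rate}
\log_2\left(1+\frac{\gamma D_{ij}^{-\alpha}}
{1+\sum_{(k,l)\in\mathcal S\setminus\{(i,j)\}}\gamma D_{kj}^{-\alpha}}\right).
\end{equation}
The \emph{symmetric rate} $C(\mathcal S)$ is the least of these rates over $\mathcal S$.

A \emph{schedule} is a partition of the links into nonempty independent sets $\mathcal S_1,\dots,\mathcal S_T$, called \emph{rounds}. It delivers one bit on every link in time
\begin{equation}\label{eq:latency}
\sum_{t=1}^{T}\frac{1}{C(\mathcal S_t)}.
\end{equation}
The \emph{normalized gradient exchange latency} $\delta$ is the least such time over all schedules.

\section{Setting the Communication and Conflict Distances}
The two distances, called $D_{\mathsf{comm}}$ and $D_{\mathsf{conf}}$ in~\cite{nad}, are
\begin{equation}\label{eq:dist}
r=Rn^{-\beta},\qquad d=\gamma^{\frac1{2\alpha}}\sqrt r,
\end{equation}
where $0<\beta<\frac12$. They are chosen there to keep the communication graph connected and to meet the condition of~\cite{tin} under which treating interference as noise is approximately optimal. Our proof uses neither property. We only note that~\eqref{eq:dist} gives $r=o(d)$ and
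\begin{equation}\label{eq:M}
M:=\gamma d^{-\alpha}=\sqrt\gamma R^{-\frac\alpha2}n^{\frac{\alpha\beta}2},
\qquad \gamma r^{-\alpha}=M^2.
\end{equation}
Throughout, $R$, $\gamma$, $\alpha$ and $\beta$ are fixed and $n\to\infty$.

\section{Main Result}
The first assertion below is~\cite[Theorem~2]{nad}. We deduce it from the second.

\begin{theo}\label{thm:main}
Let $R,\gamma>0$, $\alpha\geq2$ and $0<\beta<\frac12$, and put
\[
A=\frac{2\gamma^{\frac1\alpha}}{R}\,n^{2-3\beta}.
\]
Almost surely, for all sufficiently large $n$,
\begin{equation}\label{eq:main}
\delta<\frac{1+A}
{\log_2\left(1+2\sqrt\gamma R^{-\frac\alpha2}
n^{\frac{\alpha\beta}2+2\beta-2}(1+A)\right)}.
\end{equation}
More precisely, almost surely,
\begin{equation}\label{eq:strong}
\delta\leq(1+o(1))\,\frac{A}{\alpha\beta\log_2 n}.
\end{equation}
\end{theo}

\begin{remk}
The bound~\eqref{eq:strong} gives $\delta=\mathcal O\big(\frac{n^{2-3\beta}}{\beta\log n}\big)$, the scaling announced in~\cite{nad}, for all $\alpha\geq2$. When $\alpha=2$, this scaling does not follow from~\eqref{eq:main} alone, because the denominator there tends to the constant $\log_2(1+4\gamma/R^2)$.
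\end{remk}

\section{Achievable Scheme}
We use the \emph{greedy schedule}: take the links in any order, and put each into the first round that contains no link in conflict with it. We bound the rate in a round first, and the number of rounds second.

\begin{lem}\label{lem:rate}
Every nonempty independent set $\mathcal S$ satisfies
\[
C(\mathcal S)\geq C_0:=\log_2\left(1+\frac{M^2}{1+9M(1+\log n)}\right).
\]
\end{lem}

\begin{proof}
Fix $(i,j)\in\mathcal S$, and let $\rho_1\leq\rho_2\leq\cdots$ be the distances from $j$ to the transmitters of the other links of $\mathcal S$. By independence, these transmitters are more than $d$ from $j$ and from one another. The discs of radius $d/2$ around the nearest $k$ of them are therefore disjoint, and they lie within distance $\rho_k+d/2<3\rho_k/2$ of $j$. Comparing areas gives $kd^2\leq9\rho_k^2$. Since $\rho_k>d$ and $\alpha\geq2$,
\[
\gamma\rho_k^{-\alpha}=M(d/\rho_k)^\alpha\leq M(d/\rho_k)^2\leq 9M/k.
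\]
There are fewer than $n$ interferers, so the sum in~\eqref{eq:rate} is at most $9M(1+\log n)$. The numerator in~\eqref{eq:rate} is at least $\gamma r^{-\alpha}=M^2$.
\end{proof}

\begin{lem}\label{lem:rounds}
Almost surely, the greedy schedule has $T\leq(1+o(1))A/2$ rounds.
\end{lem}

\begin{proof}
Let $N(\rho)=\max_i|\{k:D_{ik}\leq\rho\}|$. If a link $(k,l)$ equals or conflicts with $(i,j)$, then $D_{ik}\leq d+2r$ by the triangle inequality, and $D_{kl}\leq r$. Thus each link conflicts with fewer than $N(d+2r)N(r)$ others, and so
\begin{equation}\label{eq:T}
T\leq N(d+2r)\,N(r).
\end{equation}

Let $\rho\in\{r,d+2r\}$ and $\mu=n\rho^2/R^2\geq n^{1-2\beta}$, and fix $\epsilon>0$. Given the position of a node, the number $X$ of other nodes within distance $\rho$ of it is binomial, with $n-1$ trials and success probability at most $\mu/n$. Hence $\mathbb E[(1+\epsilon)^X]\leq(1+\epsilon\mu/n)^{n}\leq e^{\epsilon\mu}$, and Markov's inequality gives
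\[
\mathbb P\big(X\geq(1+\epsilon)\mu\big)\leq e^{-c\mu},
\]
where $c=(1+\epsilon)\log(1+\epsilon)-\epsilon>0$. The series $\sum_n n\exp(-cn^{1-2\beta})$ converges. By a union bound over the nodes and the Borel--Cantelli lemma, almost surely $N(\rho)\leq1+(1+\epsilon)\mu$ for all large $n$. Letting $\epsilon\to0$ along a sequence, we obtain from~\eqref{eq:T}, $r=o(d)$ and~\eqref{eq:dist} that
\[
T\leq(1+o(1))\,\frac{nd^2}{R^2}\cdot\frac{nr^2}{R^2}
=(1+o(1))\,\frac A2.\qedhere
\]
\end{proof}

The theorem follows by dividing one bound by the other.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:M}, $C_0=(1+o(1))\frac{\alpha\beta}{2}\log_2n$. Lemmas~\ref{lem:rate} and~\ref{lem:rounds} and~\eqref{eq:latency} therefore give, almost surely,
\[
\delta\leq\frac{T}{C_0}\leq(1+o(1))\,\frac{A}{\alpha\beta\log_2n},
\]
which is~\eqref{eq:strong}. The argument of the logarithm in~\eqref{eq:main} exceeds $1$ and equals $1+\mathcal O(n^{\alpha\beta/2-\beta})$, so it is less than $n^{\alpha\beta/2}$ for large $n$. The right side of~\eqref{eq:main} then exceeds $2A/(\alpha\beta\log_2n)$, and~\eqref{eq:main} follows from~\eqref{eq:strong}.
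\end{proof}

\begin{remk}
The proof also covers the particular scheme of~\cite{nad}, which serves each edge in one direction and uses a coloring with the fewest colors. For any choice of directions, restricting the greedy schedule to the chosen links shows that such a coloring has at most $T$ classes. Lemma~\ref{lem:rate} applies to every class. The latency of that scheme is thus at most $T/C_0$, and it too satisfies~\eqref{eq:main} and~\eqref{eq:strong}.
\end{remk}

\end{document}
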